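# Collaborative Top-$m$ Arm Identification by One Run of Quickselect

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpov and Zhang proved that $K$ agents can identify the top $m$ of $n$ arms with almost full speedup while exchanging $O(K\log^2 n+m)$ words. We give a short, self-contained proof of this result using a simpler algorithm. It is a single run of quickselect that ignores pivots of rank close to $m$ and resamples the arms each time their number halves. We obtain the same time horizon and success probability, constants included, and the communication drops to $O(K\log n+m)$ words.

## 1 Introduction

Agents that explore a bandit instance together can learn much faster than a single agent, provided that they keep one another informed. Karpov and Zhang (2023) showed that very little information is needed: for top-$m$ arm identification, the communication can depend only polylogarithmically on the number of arms. Their proof combines empirical gaps, a distributed selection routine, two elimination procedures, and a Chernoff bound for limited independence. This paper asks:

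> *How little machinery suffices to identify the top arms with almost full speedup and low communication?*

**The Collaborative Learning Model.** There are $K$ agents and a coordinator, with no shared randomness. In one time step, each agent may pull one arm. Between time steps, the agents may exchange messages with the coordinator, which makes no pulls and outputs the answer. Messages take no time, and we count their total length in *words*. As in Karpov and Zhang (2023), a word holds one numerical value. Our messages contain only empirical means and integers of $O(\log(nKT))$ bits, where $T$ is the time horizon.

**Top-$m$ Arm Identification in MAB.** Each pull of arm $i\in[n]$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_i$. Write $\mu_{[j]}$ for the $j$-th largest mean. Let $1\le m<n$, and assume $\mu_{[m]}>\mu_{[m+1]}$. We call the $m$ arms with the largest means *good* and the others *bad*. The task is to output the good arms. Define

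$$\Delta_i=\max\{\mu_i-\mu_{[m+1]},\ \mu_{[m]}-\mu_i\},\qquad H=H^{\langle m\rangle}=\sum_{i\in[n]}\Delta_i^{-2}.$$

These definitions give $H\ge n$ and

$$\mu_i-\mu_j\ge\max\{\Delta_i,\Delta_j\}\quad\text{for every good $i$ and bad $j$.}\tag{1}$$

**Speedup in Collaborative Learning.** An algorithm has speedup $\beta$ on an instance if it succeeds with probability $0.99$ within $H/\beta$ time steps.

**Our Results.** The main theorem of Karpov and Zhang (2023, Theorem 2) gives an algorithm that uses $T$ time steps and $O(K\log^2n+m)$ words, and succeeds with probability at least

$$1-2n\log(2n)\cdot\exp\left(-\frac{TK}{128\,H\log(2n)}\right).\tag{2}$$

Here and below, $\log$ has base $2$. We prove the same guarantee for a simpler algorithm that uses $O(K\log n+m)$ words (Theorem 2). In both proofs, the communication bound holds with high probability, and $T\ge\lceil\log n\rceil$ is needed (Remark 4).

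The main observation is that *ranks can replace gaps*. If an arm is ranked $w$ places on the wrong side of position $m$, then it is misordered with at least $w$ arms of the other kind. One of those arms has gap at least $\sqrt{w/H}$, so accurate estimates rule this out. Any arm whose rank is far from $m$ is therefore a safe place to cut, and a random arm will usually do. This removes the four ingredients listed above.

| Karpov and Zhang (2023) | This paper |
|---|---|
| Empirical gaps, and a perturbation analysis of their order statistics | A counting argument (Lemma 6) |
| Three calls per round to an exact distributed selection routine | $O(\log n)$ random pivots in the entire run (Lemma 7) |
| Separate local and global elimination procedures | One elimination loop |
| A two-sided Chernoff bound for limited independence | Markov's inequality (Lemma 8) |

The only concentration result we import is Hoeffding's inequality. The same argument also gives the upper bound for non-IID data (Theorem 9).

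### 1.1 Related Work

The model is due to Hillel et al. (2013) and Tao, Zhang, and Zhou (2019). Karpov, Zhang, and Zhou (2020) studied the round complexity of top-$m$ identification in it. The closest work is Karpov and Zhang (2023), and we know of no other proof of their theorem. The recent work of Xu, Nguyen, and Chang (2026) concerns a different model, with joint actions and no messages.

We keep three ideas from Karpov and Zhang: assigning arms to agents by a polynomial hash (Wegman and Carter 1981), noting that the surviving arms are independent of this hash, and sharing pulls by cutting them into consecutive blocks. Wang et al. (2020) had used random assignment to save communication in regret minimization. The moment argument in Lemma 8 is that of Schmidt, Siegel, and Srinivasan (1993).

The halving schedule comes from Karnin, Koren, and Somekh (2013), and accepting as well as rejecting arms from Bubeck, Wang, and Viswanathan (2013). The pigeonhole bound on gaps appears in Audibert, Bubeck, and Munos (2010). Counting the arms that must overtake a good arm is standard in analyses of halving; Kamath, Baharav, and Shomorony (2020) do so for the top $m$ while at least $4m$ candidates remain. Karpov, Zhang, and Zhou (2020) also leave a safety margin in the number of arms that an agent accepts.

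Quickselect is due to Hoare (1961), and its distributed form is classical (Shrira, Francez, and Rodeh 1983; Kuhn, Locher, and Wattenhofer 2008). Ren, Liu, and Shroff (2020) gave a version for noisy pairwise comparisons at fixed confidence. Their tolerance is measured in comparison probabilities, whereas ours is measured in ranks.

## 2 Learning with IID Data

### 2.1 The Algorithm

Let $R=\lceil\log n\rceil$ and $\tau=\lfloor T/R\rfloor$. The algorithm has $R$ phases of at most $\tau$ time steps each, numbered downwards as $r=R,\dots,1$. It uses the following quantities.

- $S$ is the set of *active* arms, and $Q$ is the set of accepted arms.
- $t_r=\lfloor K\tau/(3\cdot2^r)\rfloor$ is the number of pulls per active arm in phase $r$.
- $w_r=\lfloor 2^r/8\rfloor$ is the rank margin in phase $r$.

The *list* consists of the arms of $Q$, followed by the arms of $S$ in decreasing order of their current estimates, with ties broken by index. The *rank* of an arm is its position in the list.

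**Algorithm 1.**

1. Set $S\gets[n]$ and $Q\gets\emptyset$.
2. For $r=R,R-1,\dots,1$:
   - *Sample.* Pull each arm $i\in S$ afresh $t_r$ times. Let its estimate $\hat\mu_i$ be the mean of these rewards (or $0$ if $t_r=0$).
   - *Pivot.* While $|S|\ge2^{r-1}$, draw a uniformly random $v\in S$.
     - If $\operatorname{rank}(v)\le m-w_r$, **accept** $v$ and all active arms ahead of it, moving them from $S$ to $Q$.
     - If $\operatorname{rank}(v)>m+w_r$, **reject** $v$ and all arms behind it, deleting them from $S$.
     - Otherwise do nothing.
3. Return $Q$.

Phase $r$ starts with $|S|\le 2^r<2n$, and the last phase ends with $S=\emptyset$. An acceptance makes $|Q|$ equal to the rank of the pivot, so $|Q|\le m$ throughout.

We now describe how the agents run Algorithm 1. Fix $\delta\in(0,1)$ and put $d=\lceil16\ln(5n/\delta)\rceil$, so that $R\le d$.

*Ownership.* Let $N=\max\{n,2K\}$, and fix a prime $p$ with $N<p\le2N$. The coordinator broadcasts a uniformly random polynomial $f$ of degree less than $d$ over $\mathbb F_p=\{0,\dots,p-1\}$. Agent $h(i)=1+(f(i)\bmod K)$ *owns* arm $i$, and stores its status and estimate for the whole run. By interpolation, the owners of any $d$ distinct arms are independent. Also,

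$$\Pr[h(i)=k]\le\frac1K+\frac1p\le\frac{3}{2K}.\tag{3}$$

*Sampling.* Each agent $k$ reports its number $X_k$ of active arms. It is *overloaded* if $X_kt_r>\tau$. If no agent is overloaded, each agent pulls its own arms.

Otherwise the phase is *shared*, and the agents send $S$ to the coordinator. The coordinator writes down the $|S|t_r\le K\tau$ required pulls, arm by arm, and cuts this sequence into $K$ consecutive blocks of length at most $\tau$, one per agent. The cuts split the $|S|$ runs of equal arms into at most $|S|+K$ pieces. For each piece, the coordinator sends an arm and a count, and receives a mean. It then sends each arm's estimate to the owner. Sharing phase $r$ thus costs $O(2^r+K)$ words.

*Pivoting.* The agents report their current counts $X_k$. The coordinator picks agent $k$ with probability $X_k/|S|$, and this agent returns a uniformly random one of its active arms, $v$, together with $\hat\mu_v$. The coordinator broadcasts this pair, and each agent reports how many of its accepted or active arms are ahead of $v$. The coordinator then broadcasts $\operatorname{rank}(v)$, and the agents update their own arms. One pivot costs $O(K)$ words.

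*Output.* At the end, the agents send their accepted arms, using $O(K+m)$ words.

**Remark 1.** Whatever $h$ is, the estimates are formed from $t_r$ fresh independent samples per arm, and each pivot is uniform in $S$. The sequence of estimates, pivots and sets therefore has the same distribution for every $h$. In particular, the active sets are independent of $h$.

### 2.2 The Analysis

**Theorem 2.** *Let $T\ge\lceil\log n\rceil$. Algorithm 1 uses at most $T$ time steps and returns the top-$m$ arms with probability at least (2). With probability at least $1-\delta$, it uses $O(K\log(n/\delta)+m)$ words. For $\delta=n^{-3}$, its communication is $O(K\log n+m)$ words, both with probability at least $1-n^{-3}$ and in expectation.*

The coordinator can enforce the communication bound on every run by stopping when it is reached, which adds at most $\delta$ to the error probability. Take $\delta=0.005$ and
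$$T=\max\{R,\ \lceil128H\log(2n)\ln(400n\log(2n))/K\rceil\}.$$
Then (2) is at least $0.995$, and we obtain the following.

**Corollary 3.** *For $K=O(H\log n)$, a speedup of $\Omega(K/\log^2n)$ is achievable with $O(K\log n+m)$ words in the worst case.*

**Remark 4.** The qualifications above are implicit in Karpov and Zhang (2023).

- Whenever (2) is positive, their algorithm makes a pull in each of its $\lceil\log n\rceil$ rounds, so it also needs $T\ge\lceil\log n\rceil$. For the horizon in their speedup corollary, this means $K=O(H\log n)$.
- Their communication bound relies on their Lemma 8, which allows a failure probability of $K/n^3$ per round. It does not hold on every run: if the hash is constant and $K\ge2$, all $n$ arms are sent to the coordinator.

We now prove Theorem 2.

**Correctness.** Put $\varepsilon_r=\sqrt{2^r/(32H)}$. Let $\mathcal E$ be the event that, in every phase $r$, every active arm $i$ satisfies $|\hat\mu_i-\mu_i|\le\varepsilon_r$.

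**Claim 5.** *The probability of $\mathcal E$ is at least (2).*

*Proof.* Since $H\ge n$ and $R\le\log(2n)$, the bound (2) is negative if $TK<128nR$. So assume $TK\ge128nR$. As $T\ge R$, we have $\tau\ge T/(2R)$, and hence $K\tau\ge64n\ge32\cdot2^r$. Therefore

$$t_r\ge\frac{K\tau}{3\cdot2^r}-1\ge\frac{K\tau}{4\cdot2^r}\ge\frac{TK}{8R\cdot2^r}.$$

Condition on the history before phase $r$. By Hoeffding's inequality (Lemma 10), a given active arm violates $\mathcal E$ in this phase with probability at most

$$2\exp(-2t_r\varepsilon_r^2)\le2\exp\left(-\frac{TK}{128HR}\right).$$

A union bound over $n$ arms and $R\le\log(2n)$ phases proves the claim. ∎

**Lemma 6.** *If $\mathcal E$ holds, no bad arm is accepted and no good arm is rejected.*

*Proof.* Consider the first pivot that causes a mistake, say in phase $r$. Just before it, the list contains all $m$ good arms, and every bad arm in the list is active.

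- If a bad arm is accepted, at most $m-w_r-1$ arms are ahead of it. So at least $w_r+1$ good arms are behind it.
- If a good arm is rejected, at least $m+w_r$ arms are ahead of it, and at most $m-1$ of them are good. So at least $w_r+1$ bad arms are ahead of it.

Among any $w_r+1>2^r/8$ arms, one has $\Delta^{-2}<8H/2^r$, that is, $\Delta>2\varepsilon_r$. In either case, (1) therefore gives an active bad arm $j$ ahead of an active good arm $i$ with $\mu_i-\mu_j>2\varepsilon_r$. But then $\mathcal E$ implies $\hat\mu_i>\hat\mu_j$, contradicting the order of the list. ∎

Lemma 7 below shows that the algorithm ends with probability one. At that point every arm has been accepted or rejected, so on $\mathcal E$ the output is exactly the set of good arms.

**Communication Cost.** We bound the number of pivots and the size of the shared phases. Neither bound assumes $\mathcal E$.

**Lemma 7.** *For every integer $j\ge0$, the probability that the entire run draws more than $j$ pivots is at most $n(15/16)^j$.*

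*Proof.* Condition on the history just before a pivot in phase $r$, and let $s=|S|\ge2^{r-1}$. At most $2w_r\le s/2$ choices of pivot have no effect. The other choices are the first $a$ and the last $b$ active arms, for some $a,b\ge0$ with $a+b\ge s/2$. Such a pivot removes $\ell$ arms from $S$ if it is the $\ell$-th active arm from its end. So the expected number of arms removed is

$$\frac{(1+\dots+a)+(1+\dots+b)}{s}\ge\frac{a^2+b^2}{2s}\ge\frac{(a+b)^2}{4s}\ge\frac s{16}.$$

Let $s_j$ be the size of $S$ after $j$ pivots, with $s_j=0$ once the run has ended. Sampling does not change $S$, so $\mathbb E[s_j]\le n(15/16)^j$. A further pivot is drawn only if $s_j\ge1$, and Markov's inequality finishes the proof. ∎

**Lemma 8.** *With probability at least $1-4n(3/4)^d$, no phase with $2^r\ge dK$ is shared.*

*Proof.* Fix such a phase and an agent $k$, and put $\lambda=2^r/K\ge d$. Condition on the set $S$ at the start of the phase. By Remark 1, this does not change the distribution of $h$. The nonnegative variable

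$$Y=X_k(X_k-1)\cdots(X_k-d+1)$$

counts the ordered $d$-tuples of distinct active arms owned by agent $k$. By $d$-wise independence, (3), and $|S|\le2^r$, we have $\mathbb E[Y]\le(3\lambda/2)^d$.

Since $t_r\le\tau/(3\lambda)$, an overloaded agent has $X_k>3\lambda$, and so $Y\ge(3\lambda-d)^d\ge(2\lambda)^d$. By Markov's inequality, this has probability at most $(3/4)^d$. Each phase under consideration has $K\le2^r$ agents, so a union bound over at most $\sum_{r\le R}2^r<4n$ pairs $(r,k)$ proves the lemma. ∎

By Lemmas 7 and 8, except with probability

$$n(15/16)^d+4n(3/4)^d\le5ne^{-d/16}\le\delta,$$

there are at most $d$ pivots, and every shared phase has $2^r<dK$. The number of words is then

$$\underbrace{O(Kd)}_{\text{hash}}+\underbrace{O(KR)}_{\text{counts}}+\underbrace{\sum_{r\le R:\ 2^r<dK}O(2^r+K)}_{\text{shared phases}}+\underbrace{O(Kd)}_{\text{pivots}}+\underbrace{O(K+m)}_{\text{output}}=O(Kd+m).$$

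For the expectation, take $\delta=n^{-3}$. Summing Lemma 7 over $j\ge d$ bounds the expected number of pivots by $d+16$. The shared phases never cost more than $O(n+KR)$ words in total, so on the exceptional event they contribute only $O(KR)$ to the expectation.

**Time Complexity.** In every phase, shared or not, each agent makes at most $\tau$ pulls. The run takes at most $R\tau\le T$ time steps. This completes the proof of Theorem 2. ∎

## 3 Learning with Non-IID Data

Now let agent $k$ have its own distribution on $[0,1]$ for arm $i$, with mean $\mu_{i,k}$. The good arms and $H$ are defined from the global means $\mu_i=\frac1K\sum_k\mu_{i,k}$.

**Theorem 9.** *Let $T\ge n\lceil\log n\rceil$. With non-IID data, the top-$m$ arms can be identified with probability at least (2), using at most $T$ time steps and $O(Kn)$ words in the worst case.*

*Proof.* The coordinator runs Algorithm 1 itself and uses the agents only for sampling. In a phase with $S\ne\emptyset$, it broadcasts $S$. Each agent pulls each active arm $u=\lfloor\tau/|S|\rfloor$ times and returns the means, which the coordinator averages over the agents.

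Since $\tau\ge n\ge|S|$, we have $Ku\ge K\tau/(2|S|)\ge t_r$. Each estimate $\hat\mu_i$ is thus an average of at least $t_r$ independent variables in $[0,1]$, and its expectation is $\mu_i$. The proofs of Claim 5 and Lemmas 6 and 7 apply unchanged. Each phase takes at most $\tau$ time steps, and the communication is $\sum_{r\le R}O(K2^r)=O(Kn)$. ∎

This recovers Theorem 13 of Karpov and Zhang (2023). Their algorithm needs the same condition on $T$, since its first round gives each agent at most $T/(nR)$ pulls per arm. They state a bound of $O(Kn\log n)$ words; the saving here comes only from summing the geometric series.

## A Tools

**Lemma 10** (Hoeffding 1963). *Let $Z$ be the average of $t\ge1$ independent random variables with values in $[0,1]$. For every $\varepsilon>0$,*

$$\Pr\big[\,|Z-\mathbb E Z|>\varepsilon\,\big]\le2\exp(-2t\varepsilon^2).$$
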